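# The size of the hidden layer for encoding N arbitrary patterns of N bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-layer threshold networks that translate $N$ distinct binary patterns of $N$ bits into $N$ prescribed patterns of $N$ bits are studied. It is known that $\lceil\log_2N\rceil$ hidden units do not always suffice, and that $N-1$ do. We prove that the number needed in the worst case is $N/2+O(N^{1-c})$, with an absolute constant $c>0$. The upper bound requires no general position or randomness of the patterns. It holds for inputs of any length and for outputs of up to $\exp(N^c)$ bits. We also show that $O(N^{1/3})$ threshold units always suffice to give $N$ distinct binary patterns distinct hidden codes, and that this is optimal up to a factor of order $(\log N)^{1/3}$.

## 1 Introduction.

A layered feed-forward network sees its input only through the states of its hidden units. When the task is to translate one alphabet of binary patterns into another, the hidden layer is thus a code, subject to two constraints. Each of its bits must be a threshold function of the input, and each output bit must be a threshold function of the code. The basic question is how short such a code can be.

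This question was considered in [Elizalde et al 91] for $N$ input and $N$ output patterns of $N$ bits each. For unary alphabets, $\lceil\log_2N\rceil$ hidden units were shown to be enough. The theorem of that paper states that the same scheme fails for arbitrary alphabets. Its proof exhibits two obstructions, one caused by the outputs and one by the inputs, and the three-layer solution offered instead uses $N$ hidden units.

A wide gap has remained between these extremes. Any task on $N$ patterns can be performed with $N-1$ hidden units [Huang and Huang 91, Sartori and Antsaklis 91]. Fewer are needed for a single output bit and inputs in general position [Baum 88]. In [Melkman et al 20] the failure of logarithmic codes is extended to autoencoders, and the three-layer construction again has $N$ hidden units. The largest sign rank of an $N\times N$ matrix lies between $N/32$ and $(\frac12+o(1))N$ [Alon et al 85]. The first of these bounds forces a linear number of hidden units. The second does not give a network, because its code words are freely chosen real vectors.

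We show that the answer is $N/2$, up to an error smaller by a power of $N$. The lower bound is a routine use of the counting method of [Cover 65]. The substance is the upper bound, in which the hidden units must be threshold functions of an arbitrary, possibly very degenerate, set of patterns. Its proof uses Lindeberg's replacement method, which has been applied to random features of random inputs in [Hu and Lu 20, Montanari et al 23]. Here both alphabets are fixed, and the replacement serves to compare one output column with another.

We also measure the obstruction caused by the inputs. To give distinct codes to $N$ patterns of $D$ bits, $O(\sqrt D\log N)$ units suffice [Melkman et al 20], which is $O(\sqrt N\log N)$ for $D=N$. Related bounds are known for real inputs in general position [Boland and Urrutia 95] or with a given separation [Rajput et al 21]. We obtain $O(N^{1/3})$ for every $D$, and show that the exponent cannot be lowered.

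In section 2 we state the main theorem, prove the lower bound, and reduce the upper bound to the case of short input patterns. That case is solved in section 3, with two calculations deferred to appendixes A and B. Section 4 deals with the separation of the inputs, and section 5 contains the conclusions.

## 2 The encoding problem.

Thresholds are absorbed into the weights by prefixing a component $+1$ to every input pattern. The input alphabet is then a set $X\subset\{1\}\times\{\pm1\}^D$ of $N$ distinct vectors. A *unit* is a function $\sigma(x)=\operatorname{sign}(w\cdot x)$, with real weights, whose field $w\cdot x$ vanishes nowhere on $X$. A unit designed for a subset of $X$ becomes a unit on $X$ after a small perturbation of $w$.

Given hidden units $\sigma_1,\dots,\sigma_H$, put

$$V=\operatorname{span}(1,\sigma_1,\dots,\sigma_H)\subset\mathbb R^X. \tag{2.1}$$

Each of the $M$ output units has to reproduce a prescribed *column* $s\in\{\pm1\}^X$. It can do so exactly when some $v\in V$ has $s_xv_x>0$ for all $x$. We then say that $s$ is *realized*.

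The letters $c,C$ denote positive absolute constants, which may vary from line to line. Unmarked norms are Euclidean or operator norms.

**Theorem 1:** *There are absolute constants $c,C>0$ such that, for all sufficiently large $N$:*

1. *Any $N$ distinct binary input patterns, of any common length, can be translated into any prescribed output patterns of $M\le\exp(N^c)$ bits by a three-layer network with at most $N/2+N^{1-c}$ hidden units.*
2. *There are $N$ distinct input patterns and $N$ distinct output patterns, all of $N$ bits, for which every three-layer network needs at least $N/2-C\sqrt N\log N$ hidden units.*

### 2.1 Special input and output sets.

We first prove part 2. A set of $N$ vectors in $\mathbb R^r$ has at most $2\sum_{i<r}\binom{N-1}{i}$ dichotomies by hyperplanes through the origin [Cover 65].

Take $N$ inputs that differ only in $\lceil\log_2N\rceil$ of their bits. They admit at most $\exp(C\log^2N)$ units, and hence at most $\exp(CN\log^2N)$ hidden layers of at most $N$ units. By the same count and Hoeffding's inequality, a layer with $H\le (N-1)/2-t$ units realizes at most a fraction $\exp(-2t^2/N)$ of all columns.

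Choose $N$ columns independently and uniformly. The probability that some such layer realizes them all is at most $\exp(CN\log^2N-2t^2)$. This tends to zero when $t$ is a large multiple of $\sqrt N\log N$. The probability that two output patterns coincide also tends to zero. ∎

### 2.2 Linearly independent input sets.

Call $E\subset X$ *elementary* if it is linearly independent and its span contains no other element of $X$.

**Lemma 1:** *Let $E\subset X$ be elementary, with $k=|E|$ large. There is a random family of at most $k/2+3k^{2/3}$ units with the following property. For each fixed column $s$, with probability at least $1-\exp(-k^{1/3})$, their span contains a vector that has the signs of $s$ on $E$ and vanishes on $X\setminus E$.*

**Proof:** Choose $w$ whose field vanishes on $E$ and nowhere else on $X$. Since $E$ is independent, small perturbations of $w$ give units that take any prescribed signs on $E$ and all agree on $X\setminus E$.

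Take the two such units that are constant on $E$, and $h=\lceil k/2+2k^{2/3}\rceil$ more with independent uniform signs on $E$. Subtract the mean of the first two from each of the others. The resulting vectors vanish outside $E$, and on $E$ they form a uniform random $k\times h$ sign matrix.

By the formula of [Winder 66], the column space of this matrix meets exactly

$$\sum_{S\subset E}(-1)^{|S|-\operatorname{rank}S}$$

open orthants, where the rank is that of the rows indexed by $S$. The fraction of orthants missed is therefore at most twice the fraction of dependent sets $S$. By sign symmetry, all orthants are missed with the same probability.

A uniform $S$ has more than $k/2+k^{2/3}$ elements with probability at most $\exp(-2k^{1/3})$. A subspace of dimension $i$ contains at most $2^i$ sign vectors, so a smaller $S$ is dependent with probability at most $\sum_{i<|S|}2^{i-h}\le2^{-k^{2/3}}$. Twice the sum of these bounds is below $\exp(-k^{1/3})$. ∎

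### 2.3 Arbitrary input and output sets.

At the opposite extreme are the alphabets of low rank. For them we prove the following in section 3.

**Proposition:** *There is an absolute constant $\gamma\in(0,10^{-3}]$ such that, for large $n$, every set $X\subset\{1\}\times\{\pm1\}^{d-1}$ with $|X|=n$ and $d\le n^\gamma$ has a random hidden layer of at most $n/2+Cn^{1-\gamma}$ units that realizes each fixed column with probability at least $1-\exp(-n^{0.99})$.*

The two cases are joined by a theorem of Sylvester–Gallai type: *a finite set of pairwise non-proportional nonzero real vectors of rank at least $2k-1$ contains an elementary subset of size $k$* ([Bonnice and Edelstein 67]; see also Corollary 1.1 of [Geelen and Kroeker 22]).

**Proof of Theorem 1, part 1:** Put $k=\lfloor N^{\gamma/2}/2\rfloor$. As long as the remaining patterns have rank at least $2k-1$, remove a set of $k$ patterns that is elementary among them. This gives sets $E_1,\dots,E_r$ and a remainder $E_{r+1}$, of size $n$ and rank $d<2k$. For $i\le r$, apply Lemma 1 to $E_i$ inside $E_i\cup\dots\cup E_{r+1}$.

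If $n\le\sqrt N$, use one unit for each pattern of the remainder, cutting that vertex off the cube. Otherwise choose $d$ coordinates, including the constant one, such that projection onto them is injective on the span of $E_{r+1}$. Since $d\le N^{\gamma/2}\le n^\gamma$, the Proposition applies to the projected patterns. In all, we have used at most $N/2+O(N^{1-\gamma/6})$ units.

Fix a column $s$. Except with probability $N\exp(-k^{1/3})+\exp(-N^{0.49})$, there are $v_1,\dots,v_{r+1}\in V$ such that $v_i$ has the signs of $s$ on $E_i$ and vanishes on all later sets. For small $\varepsilon>0$, the vector $\sum_i\varepsilon^iv_i$ then realizes $s$. A union bound over the $M$ columns completes the proof, with $c=\gamma/7$. ∎

## 3 Short input patterns.

We now prove the Proposition. Set

$$P=n^\gamma,\qquad\lambda=P^{-8},\qquad\kappa=\lambda^2,\qquad Q=n^{0.99},\qquad W=n^{0.98}. \tag{3.1}$$

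A quantity is called *moderate* if it is $O(P^C)$, and *negligible* if it is $O(P^Cn^{-c})$, where $C$ and $c$ do not depend on $\gamma\le10^{-3}$. Only finitely many such estimates occur. We can therefore fix $\gamma$ so small that, for large $n$, all our moderate quantities are at most $n^{0.001}$ and all our negligible ones are at most $\lambda^2$.

By Gordan's alternative, a column $s$ fails to be realized exactly when there is a vector

$$y\ne0,\qquad y\perp V,\qquad s_xy_x\ge0\ \text{ for all }x. \tag{3.2}$$

We use three kinds of units. The first two force any such $y$ to be concentrated on few patterns, and the third forces it to be spread out.

### 3.1 The hidden layer.

**a) Windows**

Let $w=w^0+w^1$, where $w^0$ and $w^1$ are independent centred Gaussian vectors in $\mathbb R^d$ with covariances $Q^2I$ and $W^2I$. The *window* of $w$ is

$$\Omega=\{x\in X:0\le w\cdot x<1\}.$$

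All patterns have the same norm, so they are equally likely to lie in $\Omega$. The mean size $m=\mathbb E|\Omega|$ is of order $n/(Q\sqrt d)$, and $n^{0.009}\le m\le n^{0.01}$. Define

$$\nu_x=\frac{\Pr(x\in\Omega\mid w^0)}m,\qquad\tau=\sum_x\nu_x,\qquad\beta=\sqrt{m/\lambda^3}. \tag{3.3}$$

Then $\mathbb E\nu_x=1/n$ and $\mathbb E\tau=1$. Crowded windows must be used more often than sparse ones, so we draw $(w^0,w^1)$ from the weighted law

$$\mathbb E_*[\,\cdot\,]=\mathbb E[\tau\,\cdot\,]. \tag{3.4}$$

This leaves the conditional law of $w^1$ given $w^0$ unchanged.

Let $L+1$ be the power of two in $[P,2P)$, and divide $[0,1)$ into $L+1$ equal intervals. The non-constant rows of the Sylvester–Hadamard matrix define step functions $\varphi_1,\dots,\varphi_L$, equal to $\pm1$ on these intervals and to zero outside $[0,1)$. Each $\varphi_l$, and each product $\varphi_l\varphi_k$ with $l\ne k$, has integral zero.

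The *block* of the window is the $n\times L$ matrix $B$ with columns

$$b_l(x)=\varphi_l(w\cdot x)/\sqrt m. \tag{3.5}$$

Almost surely, these columns lie in the span of the $L+2$ parallel units $\operatorname{sign}(w\cdot x-i/(L+1))$, $0\le i\le L+1$.

We take $J=\lceil(\frac12+\frac1P)n/L\rceil$ independent windows $\Omega_j$ with the law (3.4), and write $A=(B_1,\dots,B_J)$. Thus $JL\le n$, and the windows use $J(L+2)\le n/2+Cn/P$ units.

**b) Detectors**

Put each pattern into a set $U$ independently with probability $1/P$. For every $x'\in U$ add the unit $\operatorname{sign}(x'\cdot x-d+1)$, which is positive only at $x'$. Any $y\perp V$ then vanishes on $U$.

If $|U|>2n/P$, we omit the detectors and count the construction as failed. This has probability at most $\exp(-n/(3P))$.

**c) Parities**

For $I\subset\{1,\dots,d\}$ let $\chi_I(x)=\prod_{i\in I}x_i$. The $n$ functions $I\mapsto\chi_I(x)$ are orthonormal for the uniform measure and bounded by one.

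We use the restricted isometry theorem for such systems ([Rudelson and Vershynin 08]; Theorem 12.31 of [Foucart and Rauhut 13]). For any $K\le n$ it gives a list of at most $CK\log^4n$ parities whose normalized matrix $\Xi$ satisfies $\frac12\|y\|^2\le\|\Xi y\|^2\le\frac32\|y\|^2$ for all $y$ with at most $K$ nonzero entries.

Take $K=\lceil n/P^3\rceil$. A parity is a function of $\sum_{i\in I}x_i$, so it is a combination of a constant and at most $d$ units. Putting all the listed parities into $V$ costs at most $n/P$ units.

Let $y\perp V$. Split it into pieces $y^0,y^1,\dots$ of $K$ entries each (the last possibly shorter), in order of decreasing modulus. Then $\sum_{i\ge1}\|y^i\|\le\|y\|_1/\sqrt K$, and $\Xi y=0$ gives $\|y^0\|\le\sqrt3\sum_{i\ge1}\|y^i\|$. Hence

$$\|y\|_1\ge\tfrac13P^{-3/2}\sqrt n\,\|y\|\qquad\text{for all }y\perp V. \tag{3.6}$$

The whole layer has at most $n/2+Cn/P$ units, as required.

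### 3.2 The energy of a column.

The entries of a block are far from independent. Their moments up to order four are nevertheless close to those of entries with independent signs, as is shown in appendix A.

**Lemma 2:** *Let $y\in\mathbb R^X$ be a fixed vector, and $\Gamma$ a fixed $n\times n$ matrix with $\|\Gamma\|\le1$.*

*(i) We have*

$$\Big|\mathbb E_*\big[\|B^Ty\|^2\mid w^0\big]-L\sum_x\nu_xy_x^2\Big|\le Ln^{-3/2}\|y\|^2,\qquad\mathbb E_*\|B^Ty\|^2\le CLd\,\|y\|^2/n.$$

*(ii) If $\|y\|^2\le4n$ and $\|y\|_\infty\le\beta$, then $\mathbb E_*\|B^Ty\|^4$ is moderate. So is $\mathbb E_*\|B\|_F^4$, where $\|\cdot\|_F$ is the Frobenius norm.*

*(iii) Both $\mathbb E_*\|\Gamma b_l\|_4^4$ and $\mathbb E_*\|B^T\Gamma B-(\sum_x\nu_x\Gamma_{xx})I\|$ are negligible.*

*(iv) If $y_x=0$, then $\mathbb E_*[\mathbf 1_{x\in\Omega}\|B^Ty\|^2]\le CLd^{3/2}m\|y\|^2/n^2$.*

Next we introduce a cost function. Put

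$$h_0(z)=\max_{0\le p\le\beta}\Big(pz-\frac{p^2}2\Big),\qquad h(z)=\frac1{2\lambda}\int_{z-\lambda}^{z+\lambda}h_0(t)\,dt,\qquad\rho(z)=h(z)+\frac\kappa2z^2. \tag{3.7}$$

Since $h_0\ge0$, $0\le h_0'\le\beta$ and $0\le h_0''\le1$, we have

$$h_0\le h\le\tfrac12z_+^2+\lambda^2,\qquad0\le h'\le\beta,\qquad(h')^2\le2h,\qquad\kappa\le\rho''\le1+\kappa, \tag{3.8}$$

and $\rho''$ is $1/\lambda$-Lipschitz.

Let $g$ be uniform on $\{\pm1\}^X$. The *energy* of a column $s$ is

$$\Phi_s=\mathbb E_g\min_u\Big[\sum_x\rho\big(s_x(g_x-(Au)_x)\big)+\frac\lambda2\|u\|^2\Big]. \tag{3.9}$$

**Lemma 3:** *For every column $s$, $\ \mathbb E_*\Phi_s\le CP\lambda n$.*

The proof, given in appendix B, shows that all columns have nearly the same expected energy, and that the average over columns is small once $JL$ exceeds $n/2$ by the margin $n/P$.

### 3.3 From low energy to exact encoding.

We shall twice use the following inequality [Boucheron et al 03]. Let $Z$ be a function of independent variables, and let $Z^{(j)}$ result from resampling the $j$th one. Write $\mathbb E'$ for the mean over the resampling. If $\sum_j\mathbb E'(Z-Z^{(j)})_+^2\le v$ almost surely, then

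$$\Pr(Z>\mathbb EZ+t)\le\exp(-t^2/(4v)). \tag{3.10}$$

Fix $s$, and put $\delta=P^{-3}$. A vector (3.2) may have a few very large entries, and we deal with them by ignoring the windows that contain them. For $S\subset X$ with $|S|\le n/\beta^2$, define

$$Y_S=\{y:\ 0\le s_xy_x\le\beta\text{ for all }x,\ \ y=0\text{ on }S\},$$

$$\Psi_S=\mathbb E_g\max_{y\in Y_S}\Big[g\cdot y-\frac12\|y\|^2-\frac1{2\lambda}\sum_{j:\,\Omega_j\cap S=\emptyset}\|B_j^Ty\|^2\Big]. \tag{3.11}$$

Whichever blocks appear in the sum, the maximum is non-negative, so the maximizer satisfies $\|y\|^2\le4n$.

**1) The mean of $\Psi_S$.** If all blocks appeared in (3.11), the result would be at most $\Phi_s$. This follows by adding the inequalities

$$\rho(s_xz_x)\ge y_xz_x-\tfrac12y_x^2\quad(z=g-Au),\qquad\tfrac\lambda2\|u\|^2-u\cdot A^Ty\ge-\tfrac1{2\lambda}\|A^Ty\|^2.$$

Now impose the condition $\Omega_j\cap S=\emptyset$ for one index $j$ at a time. At each step the maximum increases by at most $\mathbf 1_{\Omega_j\cap S\ne\emptyset}\|B_j^Ty\|^2/(2\lambda)$, where $y$ is the maximizer with block $j$ absent. This $y$ is independent of window $j$ and vanishes on $S$. Lemmas 2(iv) and 3 give

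$$\mathbb E_*\Psi_S\le CP\lambda n+CJL\,|S|\,\frac{d^{3/2}m}{n\lambda}\le CP\lambda n+Cd^{3/2}\lambda^2n\le CP^{-7}n.$$

**2) The upper tail of $\Psi_S$.** Replacing $B_j$ by an independent copy $B_j'$ lowers $\Psi_S$ by at most $\mathbb E_g\|B_j'^Ty_g\|^2/(2\lambda)$, where $y_g$ is the original maximizer. By Jensen's inequality and Lemma 2(ii), (3.10) applies with $v$ a moderate multiple of $n$. Hence

$$\Psi_S\le\delta^2n/2, \tag{3.12}$$

except with probability $\exp(-n^{0.995})$.

**3) The detectors.** Fix windows satisfying (3.12). Let $Y_S^0$ consist of the $y\in Y_S$ such that $\|y\|\le\delta\sqrt n$, and $B_j^Ty=0$ whenever $\Omega_j\cap S=\emptyset$. By (3.11) and (3.12),

$$\mathbb E_g\max_{y\in Y_S^0}g\cdot y\le\delta^2n.$$

Consider

$$Z_S=\max_{y\in Y_S^0}\sum_x\Big(\frac1P-\mathbf 1_{x\in U}\Big)|y_x|.$$

By Jensen's inequality, its mean does not decrease if $1/P$ is replaced by the indicator of an independent copy of $U$. The coefficients are then independent and symmetric, with values in $\{0,\pm1\}$. A second use of Jensen's inequality replaces them by uniform signs. Since $|y_x|=s_xy_x$, we get $\mathbb EZ_S\le\delta^2n$.

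Resampling the membership of $x$ in $U$ lowers $Z_S$ by at most $|y_x|$, where $y$ is a maximizer. So (3.10) applies with $v=\delta^2n$, and

$$Z_S\le2\delta^2n, \tag{3.13}$$

except with probability $\exp(-\delta^2n/4)$.

**4) The contradiction.** Since $n/\beta^2\le n^{0.991}$, there are at most $\exp(n^{0.992})$ sets $S$. With probability at least $1-\exp(-n^{0.99})$, the detectors are present and (3.13) holds for all $S$.

On this event, suppose that $y$ satisfies (3.2), and scale it so that $\|y\|=\delta\sqrt n$. The set $S=\{x:|y_x|>\beta\}$ has at most $n/\beta^2$ elements. Let $y'$ be $y$ with its entries in $S$ set to zero.

If $\Omega_j\cap S=\emptyset$, the block $B_j$ vanishes on $S$, so $B_j^Ty'=B_j^Ty=0$. Thus $y'\in Y_S^0$. As $y'$ vanishes on $U$, (3.13) gives $\|y'\|_1\le2P\delta^2n$. Also $\|y-y'\|_1\le\|y\|^2/\beta\le\delta^2n$. Therefore

$$\|y\|_1\le3P\delta^2n=3P^{-2}\sqrt n\,\|y\|,$$

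which contradicts (3.6) for large $n$. This proves the Proposition, and with it Theorem 1. ∎

## 4 Separation of the input patterns.

If the outputs are distinct, the first hidden layer of a strictly layered network of any depth must give distinct codes to the inputs. Conversely, a first layer that does so can be completed to a network for any outputs, by adding one detector per code word. The obstruction caused by the inputs is therefore measured by the following result.

**Theorem 2:** *Any $N$ distinct binary patterns, of any common length, receive distinct codes from some layer of at most $CN^{1/3}$ units. For large $N$, there are $N$ distinct patterns of $N$ bits for which at least $c(N/\log N)^{1/3}$ units are needed.*

### 4.1 Special input sets.

Put $D=\lfloor(N/\log N)^{2/3}\rfloor$, and choose $\ell=\lfloor N/2\rfloor$ edges of the $D$-dimensional cube independently and uniformly. A unit cuts at most a fraction $C/\sqrt D$ of all the edges [O'Neil 71].

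We use the relative Vapnik–Chervonenkis inequality (Theorem 5.1 of [Boucheron et al 05]). Suppose that a family of sets has at most $\Pi$ traces on any $2\ell$ points. Then, with probability at least $1/2$, the frequency of each set in a sample of size $\ell$ is at most twice its probability plus $4\log(8\Pi)/\ell$.

For the sets of edges cut by a unit, the count of section 2.1 gives $\log\Pi\le CD\log N$. So there is a sample of which every unit cuts at most a fraction

$$C/\sqrt D+CD\log N/N\le C/\sqrt D.$$

Distinguishing the two ends of every sampled edge then takes at least $c\sqrt D$ units. Pad these ends to length $N$ with constant bits, and add further patterns until there are $N$. This proves the lower bound.

### 4.2 Arbitrary input sets.

Let $X_1,\dots,X_\ell$ be disjoint subsets of $X$, called *cells*, each with at least two elements. The *gain* of a unit is the sum, over the cells, of the fraction of pairs of distinct elements that it separates.

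**Lemma 4:** *Some unit has gain at least $c\,\ell^{2/3}$.*

**Proof:** For $\ell<64$ it is enough to split one cell evenly along a generic direction. Otherwise put $k=\lfloor\ell^{2/3}\rfloor\le\ell/4$.

Order the cells at random, and draw a uniform ordered pair $(x_j,y_j)$ of distinct elements from the $j$th cell. Let $U_j$ be the span of the first $j$ pairs, and set

$$a_j=\Pr(y_j\in U_{j-1}),\qquad a_j'=\Pr(y_j\in U_{j-1}+\mathbb Rx_j).$$

We have $a_j\le a_j'$, and by exchangeability both sequences are non-decreasing. There are three cases.

**1) $a_{2k}\ge1/10$.** Conditioning on the first $2k-1$ draws gives a subspace $U$, of dimension at most $4k$, with $\sum_i|X_i\cap U|/|X_i|\ge\ell/20$.

Choose at most $4k$ coordinates such that projection onto them is injective on $U$. Two patterns of $U$ project to vectors at an angle of at least $1/\sqrt k$. Gaussian weights on these coordinates separate them with probability at least $1/(\pi\sqrt k)$.

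Choose also $w$ whose field vanishes exactly on $X\cap U$. For small $\varepsilon$, one of the units $\operatorname{sign}(w\cdot x\pm\varepsilon)$ separates any given pattern in $U$ from any given pattern outside it. A random choice among these constructions has expected gain at least $c\ell/\sqrt k\ge c\ell^{2/3}$.

**2) $a_k'\le1/5$.** Then $\mathbb E\dim U_k\ge1.6k$. Fix the first $k$ cells so that this holds conditionally on them.

Take a generic $(k+1)$-dimensional space of weight vectors, so that none of its nonzero elements is orthogonal to $k+1$ independent patterns. By the ham sandwich theorem for hyperplanes through the origin, it contains a $w\ne0$ such that each open side of $w^\perp$ holds at most half of each of the $k$ cells.

The patterns in $w^\perp$ span at most $k$ dimensions. So, on average, at least $0.6k$ of the $2k$ sampled patterns lie outside $w^\perp$, and the fractions of the cells lying outside $w^\perp$ add up to at least $0.3k$. For each such pattern, at least half of its cell is not on the same open side. One of the two units $\operatorname{sign}(w\cdot x\pm\varepsilon)$ thus has gain at least $0.075k$.

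**3) Neither holds.** Then $a_j'-a_j\ge1/10$ for $k<j\le2k$. Number the cells in their random order, and put

$$E_j=\big(X_j\cap(U_{j-1}+\mathbb Rx_j)\big)\setminus U_{j-1},\qquad p_j=\frac{(|E_j|-1)_+}{|X_j|-1}.$$

Since $\mathbb Ep_j=a_j'-a_j$, there is an outcome with $\sum_{j\le2k}p_j\ge k/10$.

We define the functional $w$ one dimension at a time, along $x_1,y_1,x_2,y_2,\dots$ and then along the other patterns. The freely chosen values are kept linearly independent over $\mathbb Q$. Suppose that $w$ has been defined on $U_{j-1}$ and that $x_j\notin U_{j-1}$. Each $y\in E_j$ can be written as $\alpha_y(x_j+u_y)$, with $\alpha_y\ne0$ and $u_y\in U_{j-1}$ rational. No two patterns are proportional, so the $u_y$ are distinct, and so are the numbers $w\cdot u_y$.

As $w\cdot x_j$ runs through $\mathbb R$, the signs on $E_j$ therefore change one at a time, each exactly once. On some open interval $E_j$ is split as evenly as possible, and we choose $w\cdot x_j$ there. The cell $X_j$ then contributes at least $p_j^2/2$. By the Cauchy–Schwarz inequality the gain is at least $k/400$. ∎

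To finish the proof of Theorem 2, add units one by one, grouping the patterns by their current codes. Suppose that all groups have size at most $t$, where $t\ge2$. Take as cells the $\ell$ groups larger than $t/2$, and put

$$\eta=t^{-2}\sum_i|X_i|(|X_i|-1)\le\ell\le2N/t.$$

Each cell contains at least $t^2/8$ ordered pairs. The unit of Lemma 4 therefore lowers $\eta$ by at least $c\eta^{2/3}$, and hence lowers $\eta^{1/3}$ by a constant. After $O((N/t)^{1/3})$ units, no group is larger than $t/2$. Summing over $t=N,N/2,N/4,\dots$ gives $O(N^{1/3})$ units. ∎

## 5 Conclusions.

The impossibility theorem of [Elizalde et al 91] has been replaced by an asymptotic formula. For $N$ patterns of $N$ bits, the worst-case size of the hidden layer lies between $N/2-C\sqrt N\log N$ and $N/2+N^{1-c}$. Cover's capacity of two patterns per weight is thus asymptotically available to the output units, whatever the binary input alphabet. The random hidden layer is built from the inputs alone, and each output unit can then be found by linear programming.

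The two obstructions in the original theorem have very different sizes. Distinguishing the inputs takes $N^{1/3+o(1)}$ units in the worst case, so almost all of the hidden layer is needed only to make the outputs linearly separable.

Two gaps remain. Our exponent $c$ is small and has not been optimized, and the true order of the correction to $N/2$ is not determined. The bounds of Theorem 2 differ by a factor of order $(\log N)^{1/3}$.

## A Appendix: Moments of a window.

Consider a linear relation, with nonzero coefficients, among at most four distinct patterns. The coefficients add up to zero. Every coordinate that is not constant on these patterns splits them into two classes, each with coefficient sum zero and hence each of size two. Therefore any three distinct patterns are independent. Four dependent ones must be split in two different ways, which forces $x_1+x_2=x_3+x_4$ in some order. A set of $n$ vertices of a cube contains at most $n^{\log_26}\le n^{2.585}$ solutions of this equation (Theorem 7 of [Kane and Tao 17]).

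If $x_1,\dots,x_r$ are independent and $r\le4$, they have a nonsingular $r\times r$ minor with entries $\pm1$. Their Gram matrix is thus at least $cI$. For a Gaussian weight vector with any mean and covariance $a^2I$, the joint density of their fields is then at most $Ca^{-r}$, with gradient at most $Ca^{-r-1}$. We draw three consequences.

First, let $\Omega'$ be the window with the same $w^0$ and an independent copy $\tilde w^1$ of $w^1$. Then $\tau=\mathbb E[|\Omega'|\mid w^0]/m$. For $x\ne z$, the density bound for $w^0$ gives

$$\Pr\nolimits_*(x,z\in\Omega)=\frac1m\sum_{x'}\Pr(x'\in\Omega';\ x,z\in\Omega)\le\frac Cm\big(nQ^{-3}+Q^{-2}\big).$$

The same argument applies to a single pattern. Since $1/Q\le C\sqrt d\,m/n$,

$$\Pr\nolimits_*(x\in\Omega)\le\frac{Cdm}n,\qquad\Pr\nolimits_*(x,z\in\Omega)\le\frac{Cd^{3/2}m^2}{n^2},\qquad\mathbb E\tau^2=\mathbb E_*\tau\le Cd. \tag{A.1}$$

Second, let $f_1,\dots,f_r$ be supported in $[0,1)$ and bounded by one, with at least one of them having integral zero. For independent $x_1,\dots,x_r$, the gradient bound for $w^1$ gives

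$$\Big|\mathbb E_*\Big[\prod_if_i(w\cdot x_i)\ \Big|\ w^0\Big]\Big|\le CW^{-r-1}. \tag{A.2}$$

Third, call a quadruple of patterns *unpaired* if some pattern occurs in it exactly once. Use (A.2) when its distinct members are independent, and the density bound for three of them otherwise. For any $l_1,\dots,l_4$,

$$\sum_{\text{unpaired}}\Big|\mathbb E_*\prod_{i=1}^4b_{l_i}(x_i)\Big|\le C\big(n^4W^{-5}+n^{2.585}W^{-3}\big)\le n^{-1/3}. \tag{A.3}$$

We now prove Lemma 2.

**(i)** Given $w^0$, the diagonal terms of $(b_l\cdot y)^2$ have mean $\sum_x\nu_xy_x^2$. By (A.2) the others contribute at most $CnW^{-3}\|y\|^2$. The second claim follows from $\mathbb E_*\nu_x\le Cd/n$.

**(ii)** By (A.1) and (A.3),

$$\mathbb E_*(b_l\cdot y)^4\le\frac{Cd^{3/2}}{n^2}\|y\|^4+\frac{Cd}{mn}\|y\|_4^4+n^{-1/3}\|y\|_\infty^4.$$

This is moderate, because $\|y\|_4^4\le4nm/\lambda^3$ and $\beta^4\le n^{0.02}\lambda^{-6}$. The second claim follows from $\|B\|_F^2=L|\Omega|/m$ and (A.1).

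**(iii)** Apply the same expansion to each row of $\Gamma$. Rows and columns have norm at most one, and in particular $\sum_x|\Gamma_{xx_1}\cdots\Gamma_{xx_4}|\le1$. Thus

$$\mathbb E_*\|\Gamma b_l\|_4^4\le Cd^{3/2}/n+Cd/m+n^{-1/3}.$$

Next consider an entry $b_l^T\Gamma b_k$. Its part with $x\ne z$ has second moment at most $Cd^{3/2}\|\Gamma\|_F^2/n^2+n^{-1/3}$. If $l\ne k$, its diagonal part has second moment at most $Cm^{-2}(dm+n^2W^{-3})$, by (A.2) applied to $\varphi_l\varphi_k$. Both bounds are negligible.

For $l=k$ it remains to estimate

$$Z=\frac1m\sum_x\Gamma_{xx}\mathbf 1_{x\in\Omega}-\sum_x\nu_x\Gamma_{xx}.$$

Under the unweighted law,

$$\mathbb EZ^2=\frac1{m^2}\sum_{x,z}\Gamma_{xx}\Gamma_{zz}\big[\Pr(x,z\in\Omega)-\Pr(x\in\Omega,\ z\in\Omega')\big].$$

The terms with $x=z$ contribute at most $1/m$. For $x\ne z$, condition on $w^1$ and $\tilde w^1$. The two probabilities are then integrals of the density of $(w^0\cdot x,w^0\cdot z)$ over two unit squares, displaced by $|(w^1-\tilde w^1)\cdot z|$. On average they differ by at most $CW\sqrt d\,Q^{-3}$. Hence $\mathbb EZ^2\le1/m+Cd^{3/2}W/Q$, and $\mathbb E_*|Z|\le(\mathbb E\tau^2\,\mathbb EZ^2)^{1/2}$ is negligible.

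**(iv)** Expand $\mathbf 1_{x\in\Omega}(b_l\cdot y)^2$. As $y_x=0$, the diagonal terms contribute at most $Cd^{3/2}m\|y\|^2/n^2$, by (A.1). The others involve three distinct patterns, and by (A.2) they contribute at most $CnW^{-4}\|y\|^2$, which is smaller. ∎

## B Appendix: Proof of the energy bound.

We shall use an identity for quadratic costs. Let $\Lambda$ be a positive diagonal matrix, $A'$ any matrix with $n$ rows, and

$$G=(\Lambda^{-1}+A'A'^T/\lambda)^{-1},\qquad\text{so that }0\prec G\preceq\Lambda.$$

Then, for any vector $f$,

$$\min_a\big[(f+A'a)^T\Lambda(f+A'a)+\lambda\|a\|^2\big]=f^TGf, \tag{B.1}$$

and at the minimum $f+A'a=\Lambda^{-1}Gf$. Lemma 3 is the combination of the three properties proved below.

### B.1 Proof of $|\mathbb E_*\Phi_s-\mathbb E_*\Phi_{s'}|\le CP\lambda n$.

Since $g$ is symmetric, $\Phi_s$ is the energy of the all-plus column for the matrix $\operatorname{diag}(s)A$. We change the row signs from $s$ to $s'$ in one block at a time. As $JL\le n$, it suffices to show that each step changes the mean by $O(LP\lambda)$.

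Condition on $g$ and on the other signed blocks, which form a matrix $A'$. Let $B$ denote the current block with either choice of signs. Parts (i)–(iii) of Lemma 2 hold for it, since the signs can be absorbed into $y$ and $\Gamma$. Put

$$F(u,t)=\sum_x\rho\big((g-A'u-Bt)_x\big)+\frac\lambda2\big(\|u\|^2+\|t\|^2\big).$$

Let $u_0$ minimize $F(u,0)$, with value $F_0\le F(0,0)\le n$. Set

$$z=g-A'u_0,\qquad y=\rho'(z),\qquad\Lambda=\operatorname{diag}\rho''(z),$$

and define $G$ as above. None of these depends on $B$. By (3.8), $y=y'+y''$, where $y'=h'(z)$ and $y''=\kappa z$ satisfy

$$\|y'\|^2\le2n,\qquad\|y'\|_\infty\le\beta,\qquad\|y''\|^2\le2\kappa n. \tag{B.2}$$

We have to estimate the drop $\mathcal D=F_0-\min F$. Write

$$T=\|B^Ty\|,\qquad q=\sum_x\nu_xG_{xx},\qquad\xi=\sum_l\|Gb_l\|_4+\|B^TGB-qI\|.$$

Since $A'^Ty=\lambda u_0$, Taylor's formula with $v=A'a+Bt$ gives

$$F(u_0+a,t)=F_0-y\cdot Bt+\tfrac12v^T\Lambda v+\tfrac\lambda2\big(\|a\|^2+\|t\|^2\big)+r(v), \tag{B.3}$$

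where $|r(v)|\le\|v\|_3^3/\lambda$ and $\|\nabla r(v)\|\le\|v\|_4^2/\lambda$. By convexity $\frac12v^T\Lambda v+r(v)\ge0$, and so $0\le\mathcal D\le T^2/(2\lambda)$.

If $r$ is omitted, (B.1) shows that the minimum of (B.3) is attained at

$$t=(\lambda I+B^TGB)^{-1}B^Ty,\qquad v=\Lambda^{-1}GBt,$$

with drop $\mathcal D_0=\frac12y^TB(\lambda I+B^TGB)^{-1}B^Ty$. At this point

$$\|v\|^2\le\frac{T^2}{\lambda\kappa},\qquad\|v\|_4\le\frac{T\xi}{\lambda\kappa}.$$

Because $\rho''\ge\kappa$, a further displacement that changes $v$ by $v'$ changes $F$ by at least $\nabla r(v)\cdot v'+\frac\kappa2\|v'\|^2$. Hence

$$|\mathcal D-\mathcal D_0|\le|r(v)|+\|\nabla r(v)\|^2/(2\kappa).$$

Using $\|v\|_3^3\le\|v\|_4\|v\|^2$, we obtain

$$\Big|\mathcal D-\frac{T^2}{2(\lambda+q)}\Big|\le P^C\big(T^2\xi+T^3\xi+T^4\xi^4\big). \tag{B.4}$$

By Lemma 2, $\mathbb E_*T^2$ is moderate, and $\mathbb E_*\xi\le P^Cn^{-c_1}$ for an absolute $c_1>0$. On the event

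$$\xi\le n^{-c_1/2},\qquad T\le n^{c_1/10},$$

the right side of (B.4) is negligible. The complementary event has negligible probability. On it, the left side of (B.4) is at most

$$\frac{T^2}{2\lambda}\le\frac{\|B^Ty'\|^2+\|B^Ty''\|^2}\lambda.$$

The first term makes a negligible contribution to the mean, by (B.2), Lemma 2(ii) and the Cauchy–Schwarz inequality. The second contributes at most $CLd\kappa/\lambda\le CLP\lambda$, by Lemma 2(i).

Finally, $q$ depends on the current window only through $w^0$. Lemma 2(i) thus gives

$$\mathbb E_*\mathcal D=L\,\mathbb E_*\frac{\sum_x\nu_xy_x^2}{2(\lambda+q)}+O(LP\lambda).$$

The main term does not depend on the signs of the block, which proves the claim.

### B.2 Proof of $2^{-n}\sum_s\Phi_s\le\frac12\mathbb E_\Lambda\operatorname{tr}G+\lambda^2n$.

From now on $G=(\Lambda^{-1}+AA^T/\lambda)^{-1}$. The diagonal entries of $\Lambda$ are uniform on $\{\kappa,1+\kappa\}$, and independent of each other and of $A$. The argument is a form of the partition theorem of [Samelson et al 58].

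By (3.8), at a cost of $\lambda^2n$ we may replace $\rho(z)$ by $\frac12z_+^2+\frac\kappa2z^2$. Fix a generic real vector $g$. For each $\Lambda$, let $u_\Lambda$ minimize $(g-Au)^T\Lambda(g-Au)+\lambda\|u\|^2$. Its residual $z=\Lambda^{-1}Gg$ has no zero entry.

Define a column $s$ by requiring $s_xz_x>0$ exactly when $\Lambda_{xx}=1+\kappa$. Then $u_\Lambda$ is a critical point of the strictly convex cost belonging to $s$. It is therefore the unique minimizer, and the minimum is $\frac12g^TGg$.

The column $s$ determines its minimizer, hence $z$, hence $\Lambda$. So $\Lambda\mapsto s$ is a bijection between two sets of $2^n$ elements, and the average minimum over $s$ is $\frac12\mathbb E_\Lambda g^TGg$. By continuity this holds for every $g$. Averaging over $g\in\{\pm1\}^X$ proves the claim.

### B.3 Proof of $\mathbb E_*\operatorname{tr}G\le CP\lambda n$.

Expectations now include the average over $\Lambda$. Let $G_j$ be $G$ with block $j$ omitted, and put $R_j=(\lambda I+B_j^TG_jB_j)^{-1}$. As in the usual resolvent proof of the Marchenko–Pastur law, we use

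$$GB_j=\lambda G_jB_jR_j,\qquad G_j-G=G_jB_jR_jB_j^TG_j. \tag{B.5}$$

Let $\Delta$ and $\Delta_j$ be the diagonal parts of $G$ and $G_j$. Multiply $I=G\Lambda^{-1}+GAA^T/\lambda$ by $\Delta$ and take traces. The first term is non-negative, so

$$\operatorname{tr}G\ge\sum_j\Theta_j,\qquad\Theta_j=\operatorname{tr}\big(B_j^T\Delta G_jB_jR_j\big). \tag{B.6}$$

Fix $j$. With $\nu$, $\tau$ and $b_l$ referring to window $j$, put

$$q=\sum_x\nu_x(G_j)_{xx}\le2\tau,\qquad q_2=\sum_x\nu_x(G_j)_{xx}^2\le2q.$$

By (B.5), $\|\Delta-\Delta_j\|\le\lambda^{-1}\sum_l\|G_jb_l\|_4^2$. Replacing $\Delta$ by $\Delta_j$ changes $\Theta_j$ by at most $2\lambda^{-1}\|\Delta-\Delta_j\|\,\|B_j\|_F^2$. This has negligible mean, by Lemma 2(ii), (iii) and the Cauchy–Schwarz inequality.

Next replace $B_j^T\Delta_jG_jB_j$ by $q_2I$, and then $R_j$ by $(\lambda+q)^{-1}I$. The total change is at most

$$\frac L\lambda\Big(\|B_j^T\Delta_jG_jB_j-q_2I\|+2\|B_j^TG_jB_j-qI\|\Big),$$

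whose mean is negligible by Lemma 2(iii). Up to a negligible error, therefore,

$$\mathbb E_*\Theta_j=L\,\mathbb E_*\frac{q_2}{\lambda+q}. \tag{B.7}$$

Let $S=\{x:\Lambda_{xx}=1+\kappa\}$ and $e=\sum_{x\in S}\nu_x-\tau/2$. Since $S$ is a uniform random set and $\nu_x\le C/W$, we have $\mathbb E_*e^2\le Cd/W$. Outside $S$ we have $(G_j)_{xx}\le\kappa$. On $S$ we use $a^2\ge2\theta a-\theta^2$ with $\theta=2q/\tau\le4$. This gives

$$q_2\ge2\theta(q-\kappa\tau)-\theta^2\Big(\frac\tau2+e\Big)\ge\frac{2q^2}\tau-4\kappa q-16|e|.$$

The factor 2 arises because $S$ carries half of the weight $\tau$, and it is the source of the threshold $n/2$. As $q^2/(\lambda+q)\ge q-\lambda$,

$$\frac{q_2}{\lambda+q}\ge\frac{2(q-\lambda)}\tau-4\kappa-\frac{16|e|}\lambda.$$

The weighting (3.4) cancels the denominator $\tau$. Indeed $\mathbb E_*[1/\tau]=1$, and

$$\mathbb E_*[q/\tau]=\frac1n\mathbb E_*\operatorname{tr}G_j\ge\frac1n\mathbb E_*\operatorname{tr}G.$$

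By (B.7), $\mathbb E_*\Theta_j\ge L(\frac2n\mathbb E_*\operatorname{tr}G-3\lambda)$. We insert this in (B.6) and recall that $(\frac12+\frac1P)n\le JL\le n$. The result is

$$\mathbb E_*\operatorname{tr}G\ge\Big(1+\frac2P\Big)\mathbb E_*\operatorname{tr}G-3\lambda n.$$

Hence $\mathbb E_*\operatorname{tr}G\le\frac32P\lambda n$, and Lemma 3 is proved. ∎
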